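\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{setspace}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{Stable sets of $3$-distant convex games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
A cooperative game is $k$-distant convex if the convexity inequality holds for all pairs of coalitions that differ in at least $k$ players. We prove that every $3$-distant convex game with a nonempty imputation set has a von Neumann--Morgenstern stable set, even when its core is empty or is not stable. The stable set is described explicitly, and it yields a necessary and sufficient condition for the stability of the core of these games. We also prove that the bargaining set coincides with the core in every $4$-distant convex game with a nonempty core. This coincidence fails for $k=5$, and stable sets may fail to exist for $k=7$.
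\end{abstract}

\section{Introduction}

The stable set of \citet{vNM1944} is the original solution concept for transferable utility (TU) games. It is a set of imputations that do not dominate one another and that together dominate all other imputations. Its main difficulty is existence. \citet{Lucas1969} proved that a game may have no stable set, and most of the positive results require few players, symmetry, a specific market structure, or a core that is itself stable.

Convex games are the standard example of the last kind. These are the games that satisfy
\begin{align}\label{ineq:convex}
v(S)+v(T)\le v(S\cup T)+v(S\cap T)
\end{align}
for all $S$ and $T$. Their core is the unique stable set \citep{Shapley1971}, and it coincides with the bargaining set \citep{MPS1972}. Thus, three different notions of stability make the same prediction.

\citet{BHIM2026a} study games in which \eqref{ineq:convex} may fail locally. Following \citet{Mizutani2024}, a game is called \emph{$k$-distant convex} if \eqref{ineq:convex} holds whenever $S$ and $T$ differ in at least $k$ players. For $k=3$, they determine when the core is nonempty and show that such games arise from communication costs, merger synergies, and joint production. Their guiding question is how much of the theory of convex games survives. The core can be empty in this class. Moreover, a nonempty core can lose the stability that it has in convex games.

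\begin{example}\label{ex:five}
Consider five players, and let a coalition with $1,2,3,4,5$ members have worth $0,4,4,11,15$, respectively. The successive marginal contributions are $0,4,0,7,4$. None of them exceeds one that comes two or more places later, so the game is $3$-distant convex \citep[Proposition~1]{BHIM2026a}. Its core contains $(3,3,3,3,3)$.

Let $x=(0,\frac{15}{4},\frac{15}{4},\frac{15}{4},\frac{15}{4})$. Only the pairs $\{1,j\}$ can improve upon $x$, so any $y$ that dominates $x$ has $y_1<1/4$. However, every core allocation $y$ satisfies $15\ge y_1+4(4-y_1)$, that is, $y_1\ge 1/3$. Hence, the core is not a stable set.
\end{example}

One must therefore add imputations to the core, and the counterexample of Lucas shows that this is not always possible. We prove that it is always possible under $3$-distant convexity.

First, we construct a stable set for every $3$-distant convex game with a nonempty imputation set (Theorem~\ref{thm:stable}). We assume neither symmetry, nor superadditivity, nor a nonempty core. An imputation outside the core belongs to our stable set exactly when the coalitions that can improve upon it are tied in one of two ways. Either they all have $n-1$ members and can be matched into pairs with equal excess, or they are obtained by adding each outsider in turn to one fixed coalition and all have the same excess. This description characterizes the stability of the core (Theorem~\ref{thm:corestable}). For integer-valued games, it also gives a polynomial-time algorithm that either confirms membership in the stable set or finds a dominating member (Proposition~\ref{prop:algorithm}).

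Second, we determine how far the theorem of \citet{MPS1972} extends. The bargaining set equals the core in every $4$-distant convex game with a nonempty core, and it is a single explicit point in every $3$-distant convex game that has imputations but an empty core (Theorem~\ref{thm:bargaining}). The number $4$ is best possible for every $n\ge5$. We also give a $7$-distant convex game with no stable set (Proposition~\ref{prop:limits}). We do not settle the existence of stable sets for $k=4,5,6$.

Section~\ref{sec:model} contains the definitions, and Section~\ref{sec:main} the main results. Section~\ref{sec:applications} applies them, and Section~\ref{sec:conclusion} lists open questions. The proof of Theorem~\ref{thm:bargaining} is in the Appendix.

\subsection{Related literature}

Stable sets are known to exist for three-player games \citep{vNM1944}, four-player games \citep{BKN1979}, assignment games \citep{NunezRafels2013}, and various symmetric games \citep{Bott1953,Shapley1959,Hart1973}. \citet{Sharkey1982} and \citet{KikutaShapley1986} give conditions weaker than convexity under which the core is stable. Such conditions cannot cover Example~\ref{ex:five}.

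The closest existence result is due to \citet{Lucas1966}; see also \citet{Owen1968}. It concerns games with $0\le v(N\setminus\{i\})\le v(N)$ in which all coalitions with at most $n-2$ members have worth zero. These games are $3$-distant convex, as are convex games and superadditive three-player games. Theorem~\ref{thm:stable} covers these three classical classes with one construction.

Several ingredients of the construction are classical. The pairing of players goes back to \citet{Bott1953} and \citet{Lucas1966}. Equal treatment of competing outsiders appears in the symmetric solutions of \citet{Shapley1959} and \citet{Hart1973}. Domination through a minimal blocking coalition is the usual route to core stability \citep{KikutaShapley1986}. What is new is that $3$-distant convexity leaves only two obstacles on this route, and that all the imputations added to overcome them are compatible with each other. The identification of the obstacles uses uncrossing, as in \citet{Mizutani2024} and \citet{BHIM2026a}.

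Our bargaining set is the one of \citet{AumannMaschler1964} and \citet{DavisMaschler1967}. \citet{Solymosi2002} shows that it equals the core in four-player games with a nonempty core. All such games are $4$-distant convex, so Theorem~\ref{thm:bargaining} contains both this result and the corresponding result for convex games. Like \citet{MPS1972} and \citet{Solymosi1999}, we form objections with coalitions of maximum excess. \citet{Maschler1963} studies bargaining sets when only coalitions with $1$, $n-1$, or $n$ members can form, and \citet{Maschler1976} gives a five-player game whose bargaining set is larger than its nonempty core.

\section{Model}\label{sec:model}

A TU game $(N,v)$ consists of a player set $N=\{1,\ldots,n\}$ and a function $v:2^N\to\R$ with $v(\emptyset)=0$. We assume throughout that $n\ge3$ and $v(N)\ge\sum_{i\in N}v(\{i\})$.\footnote{The second assumption says that imputations exist. If $n\le 2$, every imputation is in the core, and the imputation set is stable.} We abbreviate $S\cup\{i\}$ to $S+i$ and $S\setminus\{i\}$ to $S-i$.

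For $x\in\R^N$, let $x(S)=\sum_{i\in S}x_i$. The \emph{excess} of $S$ at $x$ is $e(S,x)=v(S)-x(S)$. We say that $S$ \emph{blocks} $x$ if $e(S,x)>0$, and that $S$ is \emph{tight} if $e(S,x)=0$. The vector $x$ is \emph{efficient} if $x(N)=v(N)$. An \emph{imputation} is an efficient vector that no singleton blocks. The \emph{core} $C(v)$ is the set of efficient vectors that no coalition blocks.

An imputation $y$ \emph{dominates} an imputation $x$ \emph{via} a nonempty $S\subseteq N$ if $y(S)\le v(S)$ and $y_i>x_i$ for all $i\in S$. In this case $S$ blocks $x$. A set $K$ of imputations is a \emph{stable set} if no member of $K$ dominates another (\emph{internal stability}) and every imputation outside $K$ is dominated by a member of $K$ (\emph{external stability}). Every stable set contains the core. If the core is stable, it is therefore the only stable set.

\begin{definition}[\citealp{Mizutani2024}]
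A game is \emph{$k$-distant convex} if \eqref{ineq:convex} holds for all $S,T\subseteq N$ whose symmetric difference satisfies $|S\triangle T|\ge k$.
\end{definition}

The case $k=2$ is convexity, and the class grows with $k$. If $v$ satisfies \eqref{ineq:convex} for a pair $S,T$, then so does $e(\cdot,x)$ for every $x$.

Let $b_i=v(N)-v(N-i)$. If $x$ is efficient, then $e(N-i,x)=x_i-b_i$. In a $3$-distant convex game, applying \eqref{ineq:convex} to $S$ and $N-i$ gives
\begin{align}\label{ineq:marginal}
v(S)-v(S-i)\le b_i\quad\text{whenever } i\in S\text{ and }|S|\le n-2.
\end{align}

\section{Main results}\label{sec:main}

\subsection{An explicit stable set}

\begin{definition}\label{def:K}
Let $x$ be an imputation.
\begin{itemize}
\item[(a)] $x$ is \emph{paired} if every blocking coalition has $n-1$ members, and every positive number is the excess of an even number of coalitions.
\item[(b)] $x$ is a \emph{star imputation} with \emph{center} $A$, where $1\le|A|\le n-3$, if the blocking coalitions are exactly the sets $A+j$ with $j\notin A$, and they all have the same excess.
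\end{itemize}
We denote by $K(v)$ the set of all paired imputations and all star imputations.
\end{definition}

Every core allocation is paired, because it has no blocking coalition.

\begin{theorem}\label{thm:stable}
If $(N,v)$ is $3$-distant convex, then $K(v)$ is a stable set.
\end{theorem}

Both kinds of imputations occur outside the core in Example~\ref{ex:five}. Up to the order of the players, the star imputations give $t$ to one player and $(15-t)/4$ to each of the others, where $0\le t<1/3$. The paired imputations outside the core are the efficient vectors $(x_1,x_2,x_3,s,s)$ in which $s>4$ and any two of $x_1,x_2,x_3$ sum to at least $4$.

The proof uses two lemmas. The first is the classical pairing argument, which we need in a form without lower bounds on payoffs. Call $u\in\R^N$ \emph{even} if every positive number occurs an even number of times among its coordinates. Write $w\succ u$ if $w(N)=u(N)$ and there is $j\in N$ such that $w_j\ge0$ and $w_i>u_i$ for all $i\ne j$.

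\begin{lemma}\label{lem:pair}
(a) If $u$ and $w$ are even, then $w\succ u$ does not hold. (b) If $u$ is not even, then $w\succ u$ for some even $w$.
\end{lemma}

\begin{proof}
(a) Suppose that $w\succ u$, and let $j$ be as in the definition. Then $u_j>w_j\ge0$. For $t>0$, let $U_t=\{i\mid u_i\ge t\}$ and $W_t=\{i\mid w_i\ge t\}$. Both sets have even size and $U_t-j\subseteq W_t$, so $|W_t|\ge|U_t|$. The largest coordinate of $u$ is positive, so it is attained by some $i\neq j$. Thus $\max_i w_i>\max_i u_i$, and
\[
\sum_{i\in N}\max\{w_i,0\}=\int_0^\infty|W_t|\,dt>\int_0^\infty|U_t|\,dt=\sum_{i\in N}\max\{u_i,0\}.
\]
Also, $\min\{w_i,0\}\ge\min\{u_i,0\}$ for all $i$. Hence $w(N)>u(N)$, a contradiction.

(b) Relabel the players so that $u_1\ge\cdots\ge u_q$ are the nonnegative coordinates. Since $u$ is not even, $q\ge1$ and the alternating sum $\sigma=u_1-u_2+\cdots\pm u_q$ is positive. We construct $w$ with $j=1$.

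If $q=1$, move a small amount from coordinate $1$ to every other coordinate, keeping all signs. Then move more from coordinate $1$ to coordinate $2$ until $w_1=\max\{0,w_2\}$.

If $q\ge2$, replace $u_i$ by $u_{i-1}$ for each odd $i$ with $3\le i\le q$. If $q$ is even, replace $u_1$ by $u_q$ and let $Q=\{1,\ldots,q\}$. If $q$ is odd, replace $u_1$ by $0$ and let $Q=\{2,\ldots,q\}$. The coordinates in $Q$ are now matched into equal pairs, no coordinate other than the first has decreased, and the total has fallen by $\sigma$. Add a small positive amount to each negative coordinate, keeping it negative, and divide the rest of $\sigma$ equally among $Q$.

In both cases the resulting vector $w$ is even and satisfies $w\succ u$.
\end{proof}

The second lemma shows that a tie among the sets $A+j$ controls all other excesses. In the rest of this subsection, $v$ is $3$-distant convex.

\begin{lemma}\label{lem:star}
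Let $1\le|A|\le n-3$ and let $x$ be efficient. Suppose that no subset of $A$ blocks $x$ and that $e(A+j,x)=\epsilon>0$ for all $j\notin A$. Then $e(T,x)\le-\epsilon$ for every $T\ne N$ that is neither a subset of $A$ nor of the form $A+j$. In particular, $x$ is a star imputation with center $A$.
\end{lemma}

\begin{proof}
Write $e=e(\cdot,x)$. In each of the following three cases, $|T\triangle(A+j)|\ge3$.

First, let $A\subseteq T\neq N$ and $|T\setminus A|\ge2$. For $j\notin T$,
\[
e(T)+\epsilon\le e(T+j)+e(A)\le e(T+j).
\]
Downward induction from $e(N)=0$ gives $e(T)\le-\epsilon$.

Second, let $A\not\subseteq T$, $T\not\subseteq A$, and $A\cup T\ne N$. For $j\notin A\cup T$, the first case and $e(N)=0$ give
\[
e(T)+\epsilon\le e((A\cup T)+j)+e(A\cap T)\le0.
\]

Third, let $A\not\subseteq T$ and $A\cup T=N$. For $j\notin A$, the second case gives
\[
e(T)+\epsilon\le e(N)+e((A\cap T)+j)\le0.
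\]
Thus only the sets $A+j$ block $x$. They are not singletons, so $x$ is an imputation.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:stable}.}
We first show internal stability. For every $x\in K(v)$, the vector $x-b$ is even. This is the definition if $x$ is paired, and $x\le b$ if $x$ is a star imputation.

Suppose that $y\in K(v)$ dominates $x\in K(v)$ via $S$. If $S=N-j$, then $y_j\ge b_j$. Hence $y-b\succ x-b$, contradicting Lemma~\ref{lem:pair}(a).

Otherwise, since $S$ blocks $x$, the imputation $x$ is a star imputation with some center $A$ and common excess $\epsilon$, and $S=A+j$. Let $z=y-x$. Then $0<z(A)<z(A+j)\le\epsilon$. As $z(N)=0$, some $\ell\notin A+j$ has $z_\ell<0$, and
\[
e(A+\ell,y)=\epsilon-z(A)-z_\ell>0.
\]
Since $|A+\ell|\le n-2$, it follows that $y$ is a star imputation whose center $A'$ satisfies $A'\subseteq A+\ell$ and $|A'|=|A|$. We also have $e(A+j,y)\ge0$, so Lemma~\ref{lem:star} applied to $y$ gives $A'\subseteq A+j$. Thus $A'=A$. The coalitions $A+j$ and $A+\ell$ then have equal excess both at $x$ and at $y$. This gives $z_\ell=z_j>0$, a contradiction.

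We next show external stability. Let $x$ be an imputation outside $K(v)$.

\medskip
\noindent{\bf Case 1.} No coalition with at most $n-2$ members blocks $x$.

Since $x$ is not paired, $x-b$ is not even. By Lemma~\ref{lem:pair}(b), there are an efficient $y$ and a player $j$ such that $y-b$ is even, $y_j\ge b_j$, and $y_i>x_i$ for all $i\ne j$. Let $|T|\le n-2$. If $j\notin T$, then $y(T)\ge x(T)\ge v(T)$. If $j\in T$, then $y(T)\ge v(T-j)+b_j\ge v(T)$ by \eqref{ineq:marginal}. Thus $y$ is a paired imputation, and it dominates $x$ via $N-j$.

\medskip
\noindent{\bf Case 2.} Some coalition with at most $n-2$ members blocks $x$.

Let $S$ be an inclusion-wise minimal such coalition. Note that $|S|\ge2$. Define
\[
y_i=\begin{cases}x_i+e(S,x)/|S|&\text{if }i\in S,\\ b_i&\text{if }i\notin S.\end{cases}
\]
Any imputation that agrees with $y$ on $S$ dominates $x$ via $S$. The coalition $S$ is tight at $y$, and no subset of $S$ blocks $y$. Hence $y_i\le v(S)-v(S-i)\le b_i$ for $i\in S$, and so $y\le b$. Moreover, if $|T|\le n-2$, then repeated use of \eqref{ineq:marginal} gives
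\begin{align}\label{ineq:extend}
v(T)\le v(T\cap S)+b(T\setminus S)\le y(T).
\end{align}

If $y(N)\le v(N)$, divide the difference equally between two players outside $S$. The result is a paired imputation that agrees with $y$ on $S$, and we are done.

Assume that $y(N)>v(N)$. Since $y\le b$, we have
\begin{align}\label{ineq:top}
e(N-i,y)\le v(N)-y(N)<0\quad\text{for all }i\in N,
\end{align}
so no coalition blocks $y$. Take the players $i\notin S$ one at a time, and lower $y_i$ as far as possible without creating a blocking coalition. We denote the result again by $y$. Tight coalitions stay tight during this process, so every player now belongs to a tight coalition. If $N$ is tight, then $y\in C(v)\subseteq K(v)$, and we are done. Assume therefore that $\tau=y(N)-v(N)>0$. Then \eqref{ineq:top} still holds, so every tight coalition has at most $n-2$ members.

We now identify the maximal tight coalitions. If $T$ and $T'$ are tight and $|T\triangle T'|\ge3$, then $T\cup T'$ is tight by \eqref{ineq:convex}. Hence any two distinct maximal tight coalitions differ by the exchange of one player. Since they cover $N$, there are at least two of them, say $A+j_1$ and $A+j_2$. Every other one either contains $A$ or is contained in $A+j_1+j_2$. As $|A|\le n-3$, there is a player $j_3\notin A+j_1+j_2$, and a maximal tight coalition containing $j_3$ must be $A+j_3$. A maximal tight coalition that does not contain $A$ would lie in both $A+j_1+j_2$ and $A+j_1+j_3$. It would then be a proper subset of $A+j_1$, which is impossible. Thus the maximal tight coalitions are exactly the sets $A+j$ with $j\notin A$. One of them contains $S$, so $A\ne\emptyset$. Let $m=n-|A|\ge3$.

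Suppose that $S\subseteq A$. Lower $y_j$ by $\tau/m$ for every $j\notin A$. By Lemma~\ref{lem:star}, the result is a star imputation. It agrees with $y$ on $S$, and we are done.

Otherwise, $j\in S\subseteq A+j$ for some $j\notin A$. If $S\ne A+j$, then $|S\triangle(A+\ell)|\ge3$ for $\ell\notin A+j$. This makes $A+j+\ell$ tight, a contradiction. Hence $S=A+j$. It follows that no subset of $A$ blocks $x$ and that $x(A)<y(A)$. Since all the sets $A+\ell$ are tight at $y$,
\[
\epsilon:=\frac1m\sum_{\ell\notin A}e(A+\ell,x)=\frac{(m-1)\bigl(y(A)-x(A)\bigr)+\tau}{m}>0.
\]
If these $m$ excesses were equal, then $x\in K(v)$ by Lemma~\ref{lem:star}. So $e(A+\ell,x)>\epsilon$ for some $\ell\notin A$.

For $\eta\ge0$, let $z^\eta$ be the unique efficient vector such that $z^\eta_i=x_i+\eta$ for all $i\in A$ and all the sets $A+i$ with $i\notin A$ have the same excess. This excess is $\epsilon-\frac{m-1}{m}|A|\eta$. In particular, $z^0_\ell>x_\ell$. For small $\eta>0$, the common excess is positive and $z^\eta_\ell>x_\ell$. By Lemma~\ref{lem:star}, $z^\eta$ is then a star imputation, and it dominates $x$ via $A+\ell$. \qed

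\subsection{Stability of the core}

For a nonempty $A\subseteq N$, let
\[
\bar v(A)=\min\{x(A)\mid x\in\R^A,\ x(S)\ge v(S)\text{ for all }S\subseteq A\}.
\]
Thus $\bar v(A)\ge v(A)$, with equality exactly when the subgame on $A$ has a nonempty core.\footnote{\citet[Theorem~1]{BHIM2026a} prove that a $3$-distant convex game with imputations has a nonempty core if and only if $(n-1)v(N)\ge\sum_{i\in N}v(N-i)$. Raising the worth of the grand coalition preserves $3$-distant convexity. For such games and $|A|\ge2$, it follows that $\bar v(A)$ is the largest of $v(A)$, $\sum_{i\in A}v(\{i\})$, and $\sum_{i\in A}v(A-i)/(|A|-1)$.}

\begin{theorem}\label{thm:corestable}
The core of a $3$-distant convex game is a stable set if and only if
\begin{align}\label{ineq:corestable}
\sum_{j\notin A}v(A+j)\le v(N)+(n-|A|-1)\,\bar v(A)
\end{align}
for every $A$ with $1\le|A|\le n-2$.
\end{theorem}

\begin{proof}
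By Theorem~\ref{thm:stable}, the core is stable if and only if $K(v)=C(v)$. Every efficient $x$ satisfies
\begin{align}\label{eq:sum}
\sum_{j\notin A}e(A+j,x)=\sum_{j\notin A}v(A+j)-v(N)-(n-|A|-1)\,x(A).
\end{align}

Let $x\in K(v)\setminus C(v)$. If $x$ is a star imputation, let $A$ be its center. If $x$ is paired, let $A=N-i-j$ for two distinct blocking coalitions $N-i$ and $N-j$. In both cases, the left-hand side of \eqref{eq:sum} is positive. Also, no subset of $A$ blocks $x$, so $x(A)\ge\bar v(A)$. Hence \eqref{ineq:corestable} fails.

Conversely, suppose that \eqref{ineq:corestable} fails for $A$. Extend a minimizer in the definition of $\bar v(A)$ to an efficient $x$ at which all the sets $A+j$ with $j\notin A$ have the same excess. This excess is positive by \eqref{eq:sum}, so $x\notin C(v)$. If $|A|\le n-3$, then $x\in K(v)$ by Lemma~\ref{lem:star}. If $A=N-i-j$, then $x_i-b_i=x_j-b_j>0$. As in \eqref{ineq:extend}, no coalition with at most $n-2$ members blocks $x$. By minimality, each $a\in A$ belongs to a tight set $S\subseteq A$, so $x_a\le v(S)-v(S-a)\le b_a$. Thus $x$ is paired.
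\end{proof}

A game is \emph{exact} if every coalition is tight at some core allocation. Inserting such an allocation into \eqref{eq:sum} shows that every exact $3$-distant convex game has a stable core. Convex games are exact, so this includes the theorem of \citet{Shapley1971}.

\subsection{Finding a dominating imputation}

\begin{proposition}\label{prop:algorithm}
Let $v$ be an integer-valued $3$-distant convex game with $|v(S)|\le B$ for all $S$, given by a value oracle. Given a rational imputation $x$, one can decide whether $x\in K(v)$ and, if not, find a member of $K(v)$ that dominates $x$. The time required is polynomial in $n$, $\log B$, and the encoding length of $x$.
\end{proposition}

\begin{proof}
By \citet[Theorem~1.5]{Mizutani2024}, for fixed $k$, an integer-valued set function that satisfies \eqref{ineq:convex} whenever $|S\triangle T|\ge k$ can be maximized in time polynomial in the size of the ground set and the logarithm of a bound on its absolute values. After clearing denominators, we can therefore maximize the excess over the subsets of a given set, or over the coalitions containing a given player.

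We follow the proof of external stability. Maximizing over the subsets of each $N-i-j$ distinguishes Case~1 from Case~2. In Case~2, start from a set $N-i-j$ that contains a blocking coalition, and delete players as long as the remaining set contains one. This gives a minimal blocking coalition $S$. Each lowering of a coordinate $y_i$ takes one maximization. It keeps $y_i$ between $v(\{i\})$ and $b_i$ and preserves a common denominator of $y$. The set $A$ is the intersection of the maximal tight coalitions. A maximal tight coalition containing a given player is found by one more maximization, after adding a small positive multiple of the coalition size to the excess. All other steps are explicit. The procedure either recognizes $x$ as a paired or star imputation, or returns a member of $K(v)$ that dominates $x$. In the latter case, $x\notin K(v)$ by internal stability.
\end{proof}

\subsection{The bargaining set}

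We describe objections by the gains that they offer over an imputation $x$. An \emph{objection} of $i$ against $j$ is a pair $(M,y)$ such that $i\in M$, $j\notin M$, and $y\in\R^M$ is a strictly positive vector with $y(M)=e(M,x)$. A coalition $X$ \emph{counters} it if $j\in X$, $i\notin X$, and $e(X,x)\ge y(X\cap M)$. The \emph{bargaining set} consists of the imputations at which every objection is countered. It contains the core. It also contains the nucleolus, and hence is nonempty \citep{Schmeidler1969}.

\begin{theorem}\label{thm:bargaining}
\begin{itemize}
\item[(a)] If $(N,v)$ is $4$-distant convex and its core is nonempty, then the bargaining set equals the core.
\item[(b)] If $(N,v)$ is $3$-distant convex and its core is empty, then the bargaining set consists of the single point given by $x_i=b_i+(v(N)-b(N))/n$ for all $i\in N$. In particular, this point is the nucleolus.
\end{itemize}
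\end{theorem}

The two parts determine the bargaining set of every $3$-distant convex game. The point in (b) is the EANSC value. \citet{BHIM2026a} observe that it can lie outside a nonempty core. By (b), it becomes the only prediction of the bargaining set once the core is empty.

For convex games, one obtains an objection that cannot be countered by dividing the maximum excess according to a core allocation of an auxiliary game. Under our assumptions that auxiliary game may have an empty core. The proof in the Appendix shows that the coalitions responsible for this are then very close to each other, and it uses their position to choose the two players.

\subsection{Larger values of $k$}

\begin{proposition}\label{prop:limits}
\begin{itemize}
\item[(a)] For every $n\ge5$, there is a superadditive $5$-distant convex game with $n$ players whose core is nonempty and is a proper subset of the bargaining set.
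\item[(b)] There is a $7$-distant convex game with ten players and no stable set.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $L=\{1,2\}$ and $R=N\setminus L$. Let $v(N)=n$. For $S\ne N$, let $v(S)=n-2$ if $S$ omits at most one member of $L$ and at most one member of $R$, and let $v(S)=0$ otherwise. The game is nonnegative and monotone. Any two coalitions of positive worth intersect and differ in at most four players. Hence the game is superadditive and $5$-distant convex. Its core contains $(1,\ldots,1)$.

At $x=(n/2,n/2,0,\ldots,0)$, the maximum excess is $n/2-2>0$, so $x\notin C(v)$. An objection against $j\in R$ is countered by $\{j\}$. An objection of $i$ against player $1$ is countered by $N\setminus\{2,i\}$, which has maximum excess. The same argument applies to player $2$. Thus $x$ is in the bargaining set.

(b) \citet{Lucas1969} proves that the following ten-player game has no stable set:
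\begin{align*}
&v(N)=5,\qquad v(\{1,3,5,7,9\})=4,\\
&v(S)=3\ \text{ for }S=\{3,5,7,9\},\{1,5,7,9\},\{1,3,7,9\},\\
&v(S)=2\ \text{ for }S=\{1,4,7,9\},\{3,6,7,9\},\{2,5,7,9\},\\
&v(S)=2\ \text{ for }S=\{3,5,7\},\{1,5,7\},\{1,3,7\},\{3,5,9\},\{1,5,9\},\{1,3,9\},\\
&v(S)=1\ \text{ for }S=\{1,2\},\{3,4\},\{5,6\},\{7,8\},\{9,10\},
\end{align*}
and $v(S)=0$ otherwise. Let $\cF$ consist of all subsets of the listed coalitions other than $N$.

Each member of $\cF$ has at most one even player, so it differs from $\{1,3,5,7,9\}$ in at most six players. Two other members that differ in at least seven players must be disjoint, with sizes four and at least three. As there are only five odd players, both must contain an even player. But then the first contains $7$ and $9$ and the second contains $7$ or $9$, a contradiction. Thus any two members of $\cF$ differ in at most six players.

Let $h(S)=5-5|N\setminus S|$. Define $w(S)=v(S)$ for $S\in\cF$ and $w(S)=h(S)$ otherwise. Then $w\ge h$. Let $S$ and $T$ be incomparable with $|S\triangle T|\ge7$. We may assume that $T\notin\cF$. If $S\notin\cF$, then \eqref{ineq:convex} holds for $w$ because it holds with equality for $h$. If $S\in\cF$, then $S\cap T\in\cF$ and
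\[
w(S)-w(S\cap T)\le4<h(S\cup T)-h(T)\le w(S\cup T)-w(T).
\]
Hence $w$ is $7$-distant convex. The games $v$ and $w$ have the same imputations, which are nonnegative. They differ only on coalitions whose worth is nonpositive in both games, and such coalitions block no imputation. So the dominance relations coincide, and $w$ has no stable set.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Fixed communication costs}

Let $u$ be a convex game and $c>0$. Define $v(S)=u(S)-c$ if $|S|\ge2$, and $v(S)=u(S)$ otherwise. This game is $3$-distant convex \citep[Example~1]{BHIM2026a}. For every $A$ with $1\le|A|\le n-2$, the convexity of $u$ gives
\[
\sum_{j\notin A}\bigl(v(A+j)-v(A)\bigr)\le v(N)-v(A).
\]
Since $\bar v(A)\ge v(A)$, condition \eqref{ineq:corestable} holds. Therefore, as long as the cost leaves the imputation set nonempty, the core is the unique stable set. In particular, the core is nonempty, and by Theorem~\ref{thm:bargaining} it equals the bargaining set.

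\subsection{Oligopoly, production, and $2/3$-convex games}

\citet[Section~4]{BHIM2026a} give parameter ranges in which Bertrand oligopoly games with merger synergies, and production games with complementary tasks, are $3$-distant convex. Whenever these games are $3$-distant convex, $K(v)$ is a stable set and Theorem~\ref{thm:bargaining} gives the bargaining set. The synergies and the labor endowments may be heterogeneous, so results for symmetric games do not apply to them.

A game is \emph{$2/3$-convex} if \eqref{ineq:convex} holds for at least two of the three pairs formed from any three distinct subsets of $N$. Such games are $3$-distant convex \citep{Mizutani2024} and have a nonempty core \citep{BHIM2026b}. Hence every $2/3$-convex game has a stable set, and its bargaining set equals its core.

\section{Conclusion}\label{sec:conclusion}

Under $3$-distant convexity, the core may be empty or unstable, but a stable set exists whenever imputations do, and it can be read off from the excesses. A nonempty core coincides with the bargaining set up to $k=4$, and in general no further.

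The main open question is the largest $k$ for which all $k$-distant convex games have a stable set. By Theorem~\ref{thm:stable} and Proposition~\ref{prop:limits}, it lies between $3$ and $6$. A positive answer for $k=4$ would include all superadditive four-player games. Our counterexample for $k=7$ is not superadditive, so the answer may change if superadditivity is imposed. It is also open to describe all stable sets of a $3$-distant convex game, as \citet{vNM1944} did for three players.

\section*{AI disclosure}
This paper, including its proofs, was produced by Anthropic's Claude.

\section*{Appendix. Proof of Theorem \ref{thm:bargaining}}

Let $k=4$ in part (a) and $k=3$ in part (b). Call $S$ and $T$ \emph{far} if $|S\triangle T|\ge k$. Throughout, $x$ is an imputation that belongs to the bargaining set but not to the core, and $e=e(\cdot,x)$. In part (a), we fix a core allocation $z$ and let $d=z-x$. Then $d(N)=0$ and $d(S)\ge e(S)$ for all $S$. Hence,
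\begin{align}\label{ineq:d}
e(N\setminus B)>0\quad\text{implies}\quad d(B)<0.
\end{align}

\subsection*{Preliminaries}

Let $\mu=\max_S e(S)>0$ and $\cD=\{S\mid e(S)=\mu\}$. Choose $p\in\R^N_{\ge0}$ to maximize $p(N)$ subject to
\[
p(N\setminus S)\le\mu-e(S)\quad\text{for all }S\subseteq N.
\]
The zero vector is feasible, and the constraint for $S=\emptyset$ gives $\delta:=\mu-p(N)\ge0$. Let $g(S)=e(S)-p(S)$. The constraints say that $g(S)\le\delta$ for all $S$. Define
\[
\cG=\{S\mid g(S)=\delta\},\qquad\cH=\{S\mid g(S)>0\}.
\]
We use the following properties.
\begin{itemize}
\item[(P1)] $\cD\subseteq\cG$, and $p$ vanishes outside each member of $\cD$.
\item[(P2)] Every player is omitted by some member of $\cG$.
\item[(P3)] Every member of $\cH$ has positive excess, and so has between $2$ and $n-1$ players.
\item[(P4)] If $X$ is far from $T\in\cG$, then $g(X\cap T)\ge g(X)$ and $g(X\cup T)\ge g(X)$.
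\end{itemize}
Properties (P1) and (P3) follow from $p\ge0$. If (P2) failed for $i$, we could increase $p_i$. Property (P4) follows from $g(X\cap T)+g(X\cup T)\ge g(X)+\delta$ and $g\le\delta$.

Fix a member $M$ of $\cD$ of maximum size. Then $2\le|M|\le n-1$. If a nonempty $X$ is disjoint from $M$ and far from $M$, then
\begin{align}\label{ineq:disjoint}
e(X)\le e(X\cup M)-\mu<0.
\end{align}
This covers every nonempty $X$ disjoint from $M$, unless $k=4$, $|M|=2$, and $|X|=1$.

\begin{lemma}\label{lem:delta}
We have $\delta>0$. Hence $\cG\subseteq\cH$.
\end{lemma}

\begin{proof}
Suppose that $\delta=0$. Then $p(M)=\mu$ and $e(X)\le p(X)$ for all $X$. Choose $j\notin M$. In part (a), choose it with $d_j<0$, which is possible by \eqref{ineq:d}. Then $e(X)<0$ for every $X$ that contains $j$ and is disjoint from $M$. Choose $i\in M$ with $p_i>0$. Obtain $y\in\R^M$ from $p$ by dividing half of $p_i$ equally among $M-i$. If $X$ meets $M$ and omits $i$, then $e(X)\le p(X)<y(X\cap M)$. Thus the objection $(M,y)$ of $i$ against $j$ is not countered, a contradiction.
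\end{proof}

\begin{lemma}\label{lem:test}
There are no $M'\in\cD$, distinct $i,a\in M'$, and $j\notin M'$ such that every $X$ with $j\in X$ and $i\notin X$ satisfies the following conditions:
\begin{itemize}
\item[(i)] if $X\cap M'=\emptyset$, then $e(X)<0$;
\item[(ii)] if $X\in\cH$, then $a\in X$ and $X\notin\cG$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that they exist. For small $\eta>0$, give $p_\ell+\eta$ to each $\ell\in M'$, and give an additional $\delta-|M'|\eta$ to $a$. This defines an objection $(M',y)$ of $i$ against $j$. Let $j\in X$ and $i\notin X$. If $X\cap M'=\emptyset$, then $X$ does not counter it by (i). If $X$ meets $M'$ and $X\notin\cH$, then $e(X)\le p(X)<y(X\cap M')$. If $X\in\cH$, then (ii) gives, for small $\eta$,
\[
e(X)=p(X)+g(X)<p(X)+\delta-|M'|\eta\le y(X\cap M').
\]
So the objection is not countered, a contradiction.
\end{proof}

\begin{lemma}\label{lem:descent}
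Let $W\subseteq Z\subseteq N$. Suppose that for each $t\in W$ there is $T_t\in\cG$ with $T_t\subseteq Z$ and $W\setminus T_t=\{t\}$, and that at least one $T_t$ is contained in $W$. Then every $X\in\cH$ satisfies $|W\setminus X|\le k-2$, with strict inequality if $X\not\subseteq Z$.
\end{lemma}

\begin{proof}
Let $X\in\cH$ be a counterexample with $|X\cap W|$ minimum. Suppose that there is $t\in X\cap W$. The set $X\triangle T_t$ contains the disjoint sets $W\setminus X$, $\{t\}$, and $X\setminus Z$, so $X$ is far from $T_t$. By (P4), $X\cap T_t\in\cH$. This set omits at least $k-1$ members of $W$, contradicting the choice of $X$. Hence $X\cap W=\emptyset$, and $X$ is disjoint from some $T_t$. Both sets have at least two members, so they are far. Then (P4) gives $\emptyset\in\cH$, contradicting (P3).
\end{proof}

\begin{lemma}\label{lem:cosingle}
If $M=N-j$, then every coalition that counters an objection $(M,y)$ against $j$ has at least $n-k+2$ members.
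\end{lemma}

\begin{proof}
A smaller coalition $X$ containing $j$ is far from $M$, and $X\cup M=N$. Hence $e(X)\le e(X-j)-\mu\le0$. If $X\ne\{j\}$, then $y(X\cap M)>0$. If $X=\{j\}$, then $e(X)\le-\mu<0$.
\end{proof}

\subsection*{Proof of part (b)}

Let $A$ be a member of $\cG$ of minimum size, so that $|A|\ge2$. A member of $\cG$ that omits $t\in A$ is not far from $A$, since otherwise its intersection with $A$ would be a smaller member of $\cG$. It therefore has the form $A-t+c_t$ with $c_t\notin A$. By (P2), we can fix one such member for each $t\in A$. The players $c_t$ all coincide, since otherwise two of these members would be far and would have a smaller intersection. Call this player $c$. Lemma~\ref{lem:descent} applies to $W=Z=A+c$, with $T_c=A$. It shows that every member of $\cH$ either contains $W$ or has the form $W-t$.

This holds in particular for $M$. If $W\ne N$, we can thus choose $j\notin M\cup W$ and distinct $i,a\in M\cap W$. No member of $\cH$ contains $j$ and omits $i$. Together with \eqref{ineq:disjoint}, this contradicts Lemma~\ref{lem:test}.

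Hence $W=N$ and $M=N-j$ for some $j$. Let $i\in M$. By Lemma~\ref{lem:cosingle}, every objection $(M,y)$ of $i$ against $j$ must be countered by $N-i$, so $e(N-i)\ge\mu-y_i$. As $y_i$ can be arbitrarily small, $e(N-i)=\mu$. Thus $x_i-b_i=\mu$ for all $i\in N$, and efficiency shows that $x$ is the stated point. Since the bargaining set contains the nucleolus, part (b) follows.

\subsection*{Proof of part (a)}

We derive a contradiction. The following lemma treats a configuration that occurs twice.

\begin{lemma}\label{lem:copair}
There is no $M'\in\cD$ with $|M'|=n-2$ such that every player of $M'$ is omitted by a member of $\cG$ with at least $n-2$ players.
\end{lemma}

\begin{proof}
Suppose that $M'=N-j-\ell$ is such a coalition. The family $\cG$ does not contain the complements of two disjoint pairs, because these are far and their union is $N$. So for each $t\in M'$, one of $N-t$, $N-t-j$, and $N-t-\ell$ belongs to $\cG$.

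Since $d(M')>0$, some $i\in M'$ has $d_i>0$. By \eqref{ineq:d}, $N-i\notin\cG$. By symmetry, we may assume that $N-i-j\in\cG$. Then $d_j<-d_i<0$. Also, for each $t\in M'-i$, one of $N-t$ and $N-t-j$ belongs to $\cG$.

We have $N-i-\ell\notin\cG$. Otherwise, $N-t\in\cG$ for all $t\in M'-i$, and \eqref{ineq:d} gives
\[
d(N)=\tfrac12\bigl((d_i+d_j)+(d_i+d_\ell)+(d_j+d_\ell)\bigr)+d(M'-i)<0.
\]

Lemma~\ref{lem:descent} applies to $W=N-j$ and $Z=N$, with $T_\ell=M'$. Let $X\in\cH$ contain $j$ and omit $i$. By that lemma, $X$ omits at most two players. If $X=N-i-t$ with $t\in M'-i$, then $X$ is far from $M'$, and (P4) gives $N\in\cH$, which is impossible. Hence $X$ is $N-i$ or $N-i-\ell$. Both contain $M'-i$, and neither is in $\cG$. Finally, $e(\{j\})\le d_j<0$ and $e(\{j,\ell\})\le d_j+d_\ell<0$. For any $a\in M'-i$, this contradicts Lemma~\ref{lem:test}.
\end{proof}

\noindent{\bf Case 1.} $M=N-j$ for some $j$.

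Let $i\in M$. By Lemma~\ref{lem:cosingle}, an objection $(M,y)$ of $i$ against $j$ can be countered only by $N-i$ or by a set $N-i-a$ with $a\in M-i$. Let $O$ be the set of $i\in M$ for which none of these coalitions belongs to $\cD$. We claim that
\begin{align}\label{ineq:O}
e(N-i-a)>0\quad\text{for all }i\in O\text{ and }a\in M-i.
\end{align}
Suppose that $e(N-i-a)\le0$, and take an objection $(M,y)$ with $y_a$ close to $\mu$. The candidates other than $N-i-a$ contain $a$ and have excess below $\mu$, so they do not counter it. Nor does $N-i-a$, since it either meets $M$ or equals $\{j\}$, and $e(\{j\})\le d_j<0$. This contradiction proves \eqref{ineq:O}.

Suppose that there is $i\in O$. By \eqref{ineq:d} and \eqref{ineq:O}, $d_i+d_a<0$ for all $a\in M-i$. Since $d(M)>0$, there are distinct $a,a'\in M-i$ with $d_a>0$ and $d_{a'}>0$. By \eqref{ineq:d}, neither $N-a$ nor $N-a-a'$ has positive excess. Thus $a\notin O$ by \eqref{ineq:O}, and $N-a-c\in\cD$ for some $c\in M\setminus\{a,a'\}$. Moreover, $c\ne i$ because $i\in O$. The coalitions $N-a-c$ and $N-i-a'$ are therefore far, and their union is $N$. Their intersection has excess at least $\mu+e(N-i-a')>\mu$, a contradiction.

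Hence $O=\emptyset$. Every player, including $j$, is then omitted by a member of $\cD$ with at least $n-2$ players. By \eqref{ineq:d} and $d(N)=0$, not all the sets $N-i$ belong to $\cD$. So $\cD$ has a member with exactly $n-2$ players, contradicting Lemma~\ref{lem:copair}.

\medskip
\noindent{\bf Case 2.} $|M|\le n-2$.

Let $A$ be a member of $\cG$ of minimum size, and take $A=M$ if $M$ has this size. A member of $\cG$ that does not contain $A$ is not far from $A$, by (P4) and minimality. Since it has at least $|A|$ players, it has the form
\begin{align}\label{eq:form}
(A-t)\cup C',\qquad t\in A,\quad C'\cap A=\emptyset,\quad 1\le|C'|\le2.
\end{align}
If $(A-t)\cup C'$ and $(A-t')\cup C''$ are two such members with $t\ne t'$, then
\begin{align}\label{ineq:nested}
|C'\triangle C''|\le1.
\end{align}
Indeed, otherwise they are far, and their intersection is a member of $\cG$ with at most $|A|-1$ players.

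Choose a largest member $T_s=(A-s)\cup C$ of $\cG$ of the form \eqref{eq:form}. If $A\not\subseteq M$, then $M$ has this form and $|M|=|A|+1$, and we choose $T_s=M$. Let $Z=A\cup C$. By \eqref{ineq:nested} and the choice of $C$,
\begin{align}\label{eq:inZ}
\text{every member of $\cG$ that omits a player of $A-s$ is contained in $Z$.}
\end{align}
For each $t\in A-s$, use (P2) to fix $T_t\in\cG$ omitting $t$. By \eqref{ineq:nested}, the nonempty sets $T_t\setminus A$ with $t\in A$ form a chain, so they have a common element $c\in C$. Lemma~\ref{lem:descent} now applies to $W=A+c$ and $Z$, with $T_c=A$.

Suppose that $M\cup Z=N$. Then $A\subseteq M$, since otherwise $M\cup Z=M+s$ has at most $n-1$ players. Hence $M\cup T_s=N$, so $M$ and $T_s$ are not far by (P3) and (P4). Their symmetric difference contains $s$ and the set $N\setminus M\subseteq C$, which has at least two players. It follows that $N\setminus M=C$ and $M\setminus T_s=\{s\}$. Thus $A=M$ and $|A|=n-2$. By (P2) and the minimality of $A$, this contradicts Lemma~\ref{lem:copair}.

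So $M\cup Z\ne N$. We claim that there is $j\notin M\cup Z$ with $e(\{j\})<0$. If $|M|\ge3$, any $j\notin M\cup Z$ has this property by \eqref{ineq:disjoint}. Let $|M|=2$, so that $A=M$. If $|C|=1$, then the three pairs in $W=Z$ belong to $\cG$. Hence $d(Z)>0$, and some $j\notin Z$ has $e(\{j\})\le d_j<0$. If $|C|=2$, take any $j\notin Z$. Then $\{j\}$ is far from $T_s$, and $T_s+j\notin\cG$ by \eqref{eq:form}. Since $p_j=0$ by (P1),
\[
e(\{j\})=g(\{j\})\le g(T_s+j)-\delta<0.
\]
This proves the claim. Together with \eqref{ineq:disjoint}, it gives condition (i) of Lemma~\ref{lem:test} for $M$ and $j$.

Choose $i\in A-s$. Let $a=s$ if $A\subseteq M$, and let $a=c$ otherwise. Then $i$ and $a$ are distinct players of $M\cap W$. Let $X\in\cH$ contain $j$ and omit $i$. Since $X\not\subseteq Z$, Lemma~\ref{lem:descent} gives $W\setminus X=\{i\}$, so $a\in X$. Also, $X\notin\cG$ by \eqref{eq:inZ}. Thus condition (ii) holds as well, contradicting Lemma~\ref{lem:test}. This completes the proof. \qed

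\end{document}
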